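\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{A short convergence proof for a non-monotone smoothing Newton algorithm
for generalized absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Chen, Yu, Han and Ma proved that their non-monotone smoothing Newton algorithm for the system $Ax+B|x|=b$ converges globally and locally quadratically whenever $\{A+B,A-B\}$ has the column $\mathcal W$-property. We give a short, self-contained proof for the same algorithm under the same hypothesis. A single inequality shows that the line search terminates and that every step gains a fixed multiple of the squared smoothing parameter. The linearization estimate behind this inequality also gives the quadratic rate. Neither accumulation points nor nonsmooth analysis are needed, and an $O(k^{-1/2})$ error bound, valid from the first iteration, is obtained on the way.

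{\small
\medskip
{\em Mathematics Subject Classification}. 65H10, 90C30, 90C33

\medskip
{\em Keywords}. Generalized absolute value equations; Smoothing Newton algorithm; Non-monotone line search; Column $\mathcal W$-property; Quadratic convergence.
}
\end{quote}

\section{Introduction}\label{sec:intro}

Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, consider the system of generalized absolute value equations (GAVE)
\begin{equation}\label{eq:gave}
Ax+B|x|-b=0,
\end{equation}
in which the absolute value of the unknown $x\in\R^n$ is taken entrywise. The problem goes back to Rohn \cite{rohn} and is NP-hard in general \cite{mang}. The survey \cite{survey} describes its connection with linear complementarity problems.

The theory of unique solvability is well understood. GAVE~\eqref{eq:gave} has exactly one solution for every $b$ if and only if $\{A+B,A-B\}$ has the column $\mathcal W$-property \cite{mezzadri}. An equivalent condition is that $A+BD$ be nonsingular for every diagonal $D$ with entries in $[-1,1]$ \cite{wushen}.

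Among numerical methods, those of smoothing type were studied by Caccetta, Qu and Zhou \cite{cqz} for $B=-I$, and by Jiang and Zhang \cite{jz} and Tang and Zhou \cite{tzhou} for general $B$, under conditions that are sufficient for unique solvability. Chen, Yu, Han and Ma \cite{cyhm} adapted a non-monotone scheme of Tang and Zhang \cite{tzhang} and proved global and local quadratic convergence under the column $\mathcal W$-property alone \cite[Theorems~3.1, 4.1 and~4.2]{cyhm}.\footnote{All statement numbers from \cite{cyhm}, and all comparisons with its proofs, refer to the arXiv version of November 2021.} They use three arguments by contradiction: one for the termination of the line search, one for the boundedness of the iterates, and one, with several cases, for the accumulation points. For the quadratic rate they verify strong semismoothness and the nonsingularity of Clarke's generalized Jacobian, and then appeal to \cite[Theorem~8]{tzhang}.

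We prove these three theorems directly, as Theorems~\ref{thm:wd}, \ref{thm:global} and~\ref{thm:quad} below. The main simplification is inequality~\eqref{eq:key}. The line search compares two numbers, and \eqref{eq:key} bounds the larger of them from below. For a rejected step this says that the step length is not small, and for an accepted step it says that the gain is not small. This replaces all three arguments by contradiction. The semismooth theory is replaced by an elementary estimate for the Euclidean norm in the plane, which is needed for \eqref{eq:key} in any case. The proof relies on no result from the literature, not even the solvability of GAVE~\eqref{eq:gave}.

Several ingredients are familiar. Proposition~\ref{prop:H}~(i) carries the error bounds of Zamani and Hlad\'{\i}k \cite{zh} and of Wu and Li \cite[Theorem~2.1]{wuli} over to the smoothed system, by the same secant argument. Controlling step lengths through a curvature bound of order $1/\mu$, where $\mu$ is the smoothing parameter, is an idea from non-interior path-following; see Burke and Xu \cite{bx}. Following the decrease of the reference value is standard for non-monotone line searches \cite{zhanghager,gs}. The last step of the proof is the usual local Newton argument \cite{qs,qsz}.

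Section~\ref{sec:pre} states the hypothesis and the one consequence of it that we use. Section~\ref{sec:alg} recalls the algorithm and estimates the progress made in one step. Section~\ref{sec:conv} deduces convergence, and section~\ref{sec:concl} sums up.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1\in\R^n$ for the vector of ones, and $e=(1,0,\dots,0)^\top\in\R^{n+1}$. The diagonal matrix with diagonal $q$ is $\diag(q)$, and $H'$ is the Jacobian of $H$. Pairs such as $(\mu,x)$ are column vectors. The iteration index is a superscript on vectors and a subscript on scalars.

\section{Preliminaries}\label{sec:pre}

\begin{defn}[\cite{sg}]
A column representative of a pair $\{M,N\}$ of $n\times n$ matrices is a matrix whose $j$th column is, for each $j$, the $j$th column of $M$ or of $N$. The pair has the column $\mathcal W$-property if the determinants of its column representatives are nonzero and of one sign.
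\end{defn}

The following hypothesis is in force from now on.

\begin{assu}\label{assu}
The pair $\{A+B,A-B\}$ has the column $\mathcal W$-property.
\end{assu}

It enters only through the next lemma, whose determinant argument is classical.

\begin{lem}\label{lem:V}
There is $\kappa\ge1$ such that, for all $p,q\in[-1,1]^n$, the matrix
\[
V(p,q):=\begin{bmatrix}1&0\\ B(p-\mathbf 1)&A+B\diag(q)\end{bmatrix}
\]
is nonsingular, $\|V(p,q)\|\le\kappa$ and $\|V(p,q)^{-1}\|\le\kappa$.
\end{lem}

\begin{proof}
The function $\det V(p,q)=\det(A+B\diag(q))$ is affine in each $q_i$ separately. Its value is therefore a convex combination of its values at $q\in\{-1,1\}^n$. These are the determinants of the column representatives, so $\det V(p,q)\ne0$. Hence $V$ and $V^{-1}$ are continuous on the compact set $[-1,1]^{2n}$, and so bounded.
\end{proof}

\section{The algorithm}\label{sec:alg}

The smoothing function, the reformulation and the algorithm in this section are those of \cite{cyhm}.

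\subsection{The smoothing function}

The absolute value is smoothed by
\[
\phi(\mu,t):=\sqrt{\mu^2+t^2}-\mu,\qquad\text{so that}\quad \phi(0,t)=|t|.
\]
Up to a linear term, $\phi$ is the Euclidean norm on $\R^2$. We need two facts about this norm.

\begin{prop}\label{prop:norm}
Let $u,v\in\R^2$.
\begin{itemize}
\item[(i)] $\|v\|-\|u\|=a^\top(v-u)$ for some $a$ with $\|a\|\le1$.
\item[(ii)] If $u\ne0$, the linearization error $\rho(u,v):=\|v\|-\|u\|-u^\top(v-u)/\|u\|$ satisfies
\[
\rho(u,0)=0\qquad\text{and}\qquad 0\le\rho(u,v)\le\frac{\|v-u\|^2}{2\|u\|}.
\]
\end{itemize}
\end{prop}

\begin{proof}
For (i), take $a=(u+v)/(\|u\|+\|v\|)$, or $a=0$ if $u=v=0$. For (ii), note that $\|u\|\rho(u,v)=\|u\|\|v\|-u^\top v$ and that $u^\top v\le\|u\|\|v\|\le\frac12(\|u\|^2+\|v\|^2)$.
\end{proof}

\subsection{The reformulation of GAVE~\eqref{eq:gave}}

For $z=(\mu,x)\in\R\times\R^n$, let $\Phi(z)\in\R^n$ have the entries $\phi(\mu,x_i)$, and put
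\[
H(z):=\begin{bmatrix}\mu\\ Ax+B\Phi(z)-b\end{bmatrix},\qquad \M(z):=\|H(z)\|^2 .
\]
The zeros of $H$ are exactly the points $(0,x)$ with $x$ a solution of GAVE~\eqref{eq:gave}. Let $L:=\frac12\sqrt n\,\|B\|$.

\begin{prop}\label{prop:H}
Let $z=(\mu,x)$ and $w=(\nu,y)$, and write $u_i=(\mu,x_i)$ and $v_i=(\nu,y_i)$.
\begin{itemize}
\item[(i)] $\kappa^{-1}\|w-z\|\le\|H(w)-H(z)\|\le\kappa\|w-z\|$.
\item[(ii)] If $\mu>0$, then $H'(z)$ exists and is nonsingular, and $\|H'(z)^{-1}\|\le\kappa$.
\item[(iii)] Let $\mu>0$, and let $m>0$ satisfy $m\le\|u_i\|$ for every $i$ with $v_i\ne0$. (The choice $m=\mu$ is always allowed.) Then
\[
\|H(w)-H(z)-H'(z)(w-z)\|\le\frac Lm\,\|w-z\|^2 .
\]
\end{itemize}
\end{prop}

\begin{proof}
(i) Let $(p_i,q_i)$ be the vector $a$ of Proposition~\ref{prop:norm}~(i) for $u_i,v_i$. Then $H(w)-H(z)=V(p,q)(w-z)$, and Lemma~\ref{lem:V} applies.

(ii) We have $H'(z)=V(p,q)$ with $(p_i,q_i)=u_i/\|u_i\|$, and Lemma~\ref{lem:V} applies again.

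(iii) The vector to be estimated is $(0,B\rho)$, where $\rho_i=\rho(u_i,v_i)$. Since $\|v_i-u_i\|\le\|w-z\|$, Proposition~\ref{prop:norm}~(ii) gives $0\le\rho_i\le\|w-z\|^2/(2m)$ for every $i$.
\end{proof}

\subsection{The non-monotone smoothing Newton algorithm}

Algorithm~\ref{alg} restates \cite[Algorithm~1]{cyhm}.

\begin{algorithm}[ht]
\caption{The non-monotone smoothing Newton algorithm of Chen, Yu, Han and Ma}\label{alg}
\begin{algorithmic}[1]
\STATE Take $\theta,\delta\in(0,1)$ and any $z^0=(\mu_0,x^0)$ with $\mu_0>0$. Put $C_0:=\M(z^0)$, take $\gamma\in(0,1)$ with $\gamma C_0<\mu_0$ and $\gamma\mu_0<1$, and put $k:=0$.
\STATE Stop if $H(z^k)=0$. Otherwise put $\beta_k:=\gamma C_k$ and find $d^k$ from
\begin{equation}\label{eq:newton}
H'(z^k)d^k=-H(z^k)+\beta_ke .
\end{equation}
Put $\alpha_k:=1$ and skip step~3 if
\begin{equation}\label{eq:full}
\|H(z^k+d^k)\|\le\theta\|H(z^k)\| .
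\end{equation}
\STATE Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
\begin{equation}\label{eq:test}
C_k-\M(z^k+\alpha d^k)\ge\gamma\|\alpha d^k\|^2 .
\end{equation}
\STATE Put $z^{k+1}=(\mu_{k+1},x^{k+1}):=z^k+\alpha_kd^k$ and
\begin{equation}\label{eq:C}
C_{k+1}:=\frac{(1+C_k)\M(z^{k+1})}{1+\M(z^{k+1})} .
\end{equation}
Increase $k$ by one and return to step~2.
\end{algorithmic}
\end{algorithm}

From $\gamma C_0<\mu_0\le\sqrt{C_0}$ we get $\gamma\sqrt{C_0}<1$. We may thus define the positive constants
\[
\sigma:=1-\gamma\sqrt{C_0},\qquad K:=\frac{1+L/\gamma}{\sigma}\ge1,\qquad
c:=\min\Big\{1-\theta^2,\ \frac{\delta}{K^2\kappa^2}\Big\}.
\]
The next lemma is the heart of the proof.

\begin{lem}\label{lem:step}
Suppose that, at iteration $k$,
\begin{equation}\label{eq:inv}
\M(z^k)\le C_k\le C_0\qquad\text{and}\qquad 0<\beta_k<\mu_k .
\end{equation}
Then $d^k$ and $\alpha_k$ exist, and $C_k-\M(z^{k+1})\ge c\mu_k^2$.
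\end{lem}

\begin{proof}
Drop the index $k$ from $z,d,\mu,\beta$, and put $r:=\sqrt{C_k}$. By \eqref{eq:inv},
\[
0<\mu\le\|H(z)\|\le r\qquad\text{and}\qquad \beta=\gamma r^2\le(1-\sigma)r .
\]
By Proposition~\ref{prop:H}~(ii), $d$ exists. Since $0<\mu-\beta<\mu$, it satisfies $\|d\|\le\kappa\|H(z)-\beta e\|\le\kappa r$. If \eqref{eq:full} holds, then $C_k-\M(z^{k+1})\ge(1-\theta^2)r^2\ge c\mu^2$. It remains to treat step~3.

Let $\alpha\in(0,1]$ and $h:=\|H(z+\alpha d)\|$. The vector $H(z)+\alpha H'(z)d=(1-\alpha)H(z)+\alpha\beta e$ has norm at most $(1-\sigma\alpha)r$. So Proposition~\ref{prop:H}~(iii) with $m=\mu$ gives $h\le(1-\sigma\alpha)r+L\|\alpha d\|^2/\mu$, that is,
\[
\sigma\alpha\mu r\le\mu(r-h)+L\|\alpha d\|^2 .
\]
As $0<\mu\le r+h$, we have $\mu(r-h)\le\max\{r^2-h^2,0\}$. Therefore
\begin{equation}\label{eq:key}
\boxed{\ \alpha\mu r\le K\max\big\{\,C_k-\M(z+\alpha d),\ \gamma\|\alpha d\|^2\,\big\}\quad\text{for all }\alpha\in(0,1].\ }
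\end{equation}
The two entries of the maximum are the two sides of the test \eqref{eq:test}.

If $\alpha$ fails the test, the maximum is the second entry, which is at most $\alpha^2\kappa^2r^2$. Hence $\alpha\ge\bar\alpha:=\mu/(K\kappa^2r)$, where $0<\bar\alpha\le1$. So the search terminates, and $\alpha_k\ge\delta\bar\alpha$, because either $\alpha_k=1$ or $\alpha_k/\delta$ fails the test.

Since $\alpha_k$ passes the test, for $\alpha=\alpha_k$ the maximum is the first entry. Hence
\[
C_k-\M(z^{k+1})\ge\frac{\delta\bar\alpha\mu r}{K}=\frac{\delta\mu^2}{K^2\kappa^2}\ge c\mu^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:wd}
Under Assumption~\ref{assu}, Algorithm~\ref{alg} is well defined and generates an infinite sequence. For every $k\ge0$, \eqref{eq:inv} holds and
\begin{equation}\label{eq:rec}
C_k-C_{k+1}\ge\tau C_k^2,\qquad\text{where}\quad\tau:=\frac{c\gamma^2}{1+C_0}.
\end{equation}
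\end{thm}

\begin{proof}
Step~1 gives \eqref{eq:inv} for $k=0$. Assume it for some $k$. Then $H(z^k)\ne0$, and $z^{k+1}$ exists by Lemma~\ref{lem:step}. The first row of \eqref{eq:newton} gives $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta_k\ge\beta_k>0$. Together with the lemma, this shows $0<\M(z^{k+1})<C_k$. Now write \eqref{eq:C} as
\[
C_k-C_{k+1}=\frac{C_k-\M(z^{k+1})}{1+\M(z^{k+1})}.
\]
It follows that $\M(z^{k+1})<C_{k+1}<C_k$, and so $0<\beta_{k+1}<\beta_k\le\mu_{k+1}$. This proves \eqref{eq:inv} for $k+1$. By the lemma, the fraction is at least $c\mu_k^2/(1+C_0)$, and $\mu_k>\gamma C_k$ gives \eqref{eq:rec}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Let $\{z^k\}$ be generated by Algorithm~\ref{alg}. Global convergence is read off from \eqref{eq:rec}.

\begin{thm}\label{thm:global}
Under Assumption~\ref{assu}, GAVE~\eqref{eq:gave} has a unique solution $x^*$, and the whole sequence $\{z^k\}$ converges to $z^*=(0,x^*)$. Moreover, $\|z^k-z^*\|\le\kappa/\sqrt{\tau k}$ for all $k\ge1$.
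\end{thm}

\begin{proof}
Dividing \eqref{eq:rec} by $C_kC_{k+1}\in(0,C_k^2]$ gives $1/C_{k+1}-1/C_k\ge\tau$. Hence
\[
\|H(z^k)\|^2\le C_k\le\frac1{\tau k}\qquad(k\ge1).
\]
By Proposition~\ref{prop:H}~(i), $\|z^k-z^l\|\le\kappa\|H(z^k)-H(z^l)\|$, so $\{z^k\}$ is a Cauchy sequence. Its limit $z^*$ is a zero of $H$ by continuity. The same proposition shows that $H$ has no other zero and that $\|z^k-z^*\|\le\kappa\|H(z^k)\|$.
\end{proof}

For the local rate we use Proposition~\ref{prop:H}~(iii) once more, now with $m$ independent of $k$.

\begin{thm}\label{thm:quad}
Under Assumption~\ref{assu}, $z^{k+1}=z^k+d^k$ for all large $k$, and
\[
\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).
\]
\end{thm}

\begin{proof}
Put $\varepsilon_k:=\|z^k-z^*\|$, so that $\varepsilon_k\to0$. Fix $m>0$ smaller than every nonzero $|x_i^*|$. For large $k$ we have $|x_i^k|\ge m$ whenever $x_i^*\ne0$, so Proposition~\ref{prop:H}~(iii) applies with this $m$ to $z=z^k$ and $w=(0,x^*)$. By \eqref{eq:newton} and $H(z^*)=0$,
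\[
H'(z^k)(z^k+d^k-z^*)=\big[H(z^*)-H(z^k)-H'(z^k)(z^*-z^k)\big]+\beta_ke .
\]
The bracket has norm at most $L\varepsilon_k^2/m$. By \eqref{eq:C} and Proposition~\ref{prop:H}~(i),
\[
\beta_k\le C_k\le(1+C_0)\|H(z^k)\|^2\le(1+C_0)\kappa^2\varepsilon_k^2 .
\]
Proposition~\ref{prop:H}~(ii) now yields
\begin{equation}\label{eq:quad}
\|z^k+d^k-z^*\|\le Q\varepsilon_k^2,\qquad Q:=\kappa\big(L/m+(1+C_0)\kappa^2\big).
\end{equation}
By Proposition~\ref{prop:H}~(i) again, $\|H(z^k+d^k)\|\le\kappa Q\varepsilon_k^2\le\kappa^2Q\varepsilon_k\|H(z^k)\|$. Thus \eqref{eq:full} holds for all large $k$. For these $k$ we have $z^{k+1}=z^k+d^k$, and \eqref{eq:quad} is the asserted estimate.
\end{proof}

\begin{rem}
The solution may have zero components, at which $H$ is not differentiable. They contribute no linearization error, because $\rho(u,0)=0$. This consequence of homogeneity also appears in \cite[proof of Proposition~3.1~(v)]{cyhm}, where it serves to verify strong semismoothness.
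\end{rem}

\section{Conclusions}\label{sec:concl}

The convergence theorem of Chen, Yu, Han and Ma follows, for every starting point and every admissible choice of parameters, from the uniform invertibility of the matrices $V(p,q)$ and two elementary facts about the Euclidean norm in the plane. Inequality~\eqref{eq:key} turns these into the recursion $C_{k+1}\le C_k-\tau C_k^2$, which gives global convergence with an error bound at every iteration. We do not claim that this bound is sharp. The same linearization estimate, applied at the solution, gives the quadratic rate.

\end{document}
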